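# The Exact Width of Continuous Zero Loss Constructions on Sequentially Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the weights of a zero loss ReLU classifier can be given by a formula that is continuous in the training data. For $Q$ sequentially linearly separable classes in $\mathbb{R}^M$, the least possible width is $\min(Q-1,M+1)$, however large the depth. Thus networks of width at most $M$, which Chen and Ewald use for $Q\le M$, admit such a formula exactly when $Q\le M+1$. For $N$ points with no separability hypothesis, the least width is $\min(N-1,M+1)$, although with scalar labels each individual data set needs only width two. The main lower bound is a theorem of Borsuk–Ulam type for narrow networks, and uses $M+2$ data points.

## 1 Introduction

A network with zero training loss can be found by optimization or, when the data has enough structure, written down by a formula. A formula has the advantage of showing what each layer does.

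Chen and Ewald (2025) give such formulas for $Q\le M$ classes in $\mathbb{R}^M$, using networks of width at most $M$. They represent a layer by its truncation map
$$\tau_{W,b}(x)=W^{+}\big(\sigma(Wx+b)-b\big),$$
where $W^+$ is the generalized inverse. Suppose that hyperplanes can cut off the classes one after another, so that the data is *sequentially linearly separable*. Then $Q$ truncation maps collapse the classes to $Q$ points, and an affine map sends these to the labels.

We ask how far the width $M$ and the restriction $Q\le M$ can be improved. For scalar labels and one data set at a time, there is hardly a limit. The collapsing step does not use $Q\le M$, and width two interpolates any finite set at linear depth (Hernández and Zuazua, 2024). Hence width $M$ and depth $O(Q)$ handle any number of classes, and width two is enough if the depth may grow with the sample size.

These networks depend on choosing a generic direction and sorting the points along it, so their weights jump as the data moves. We study constructions without jumps: one architecture, with weights that are continuous functions of the data. The formulas of Chen and Ewald also involve choices, of an ordering, hyperplanes and rotations, and no global continuity is claimed for them. Our first result shows that at width $M$ all choices can be avoided in their range, and for one more class, but no further.

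**Theorem** (Theorem 12, informal). *For $Q$ sequentially linearly separable classes in $\mathbb{R}^M$, the least width of a continuous zero loss construction is*
$$\min(Q-1,\,M+1).$$
*It is attained with fewer than $3Q$ hidden layers, for any sample size. No depth allows a smaller width, even when each class is a single point.*

With linearly independent labels, linear algebra already forces $Q-1$ neurons in the last hidden layer. Our bound holds for any distinct labels, including scalars. We also show that the *first* layer needs $\min(Q-1,M)$ neurons, where one would do for a fixed data set. For $Q\le M$ this layer alone has at least $(Q-1)M$ weights.

Here is the idea of the lower bound. Keep two points fixed and let $M$ further points orbit one of them, each on its own sphere. A zero loss construction has to undo the winding of these orbits. A monotone activation cannot do so. A weight matrix might, because it can lose rank while its kernel avoids the finitely many data directions. We show that relative winding is preserved wherever the rank is constant. There are only $M$ nonzero ranks, and this turns out to be too few to undo $M$ independent orbits.

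The same argument shows what is left when separability is dropped.

**Theorem** (Theorem 13, informal). *For $N$ arbitrary distinct points in $\mathbb{R}^M$, with any fixed labelling that uses at least two labels, the least width of a continuous zero loss construction is $\min(N-1,M+1)$.*

In particular, no continuous construction by truncation maps of $\mathbb{R}^M$ handles all two-class data sets with $M+2$ points. Allowing a bounded number of cases does not remove the obstruction: a piecewise continuous construction of width $w\le M$ for $Q$ sequentially separable classes needs at least $(Q-1)/(2w)$ pieces. These are all worst-case statements. They do not exclude a rule that works for almost every data set.

### 1.1 Related Work

The closest results concern the **minimal width for approximation**. Hanin and Sellke (2017) proved that ReLU networks need width exactly $M+1$ to approximate all real continuous functions on a cube in $\mathbb{R}^M$, and Johnson (2019) extended the lower bound to other activations. Ren and Lim (2026) show that linked classes obstruct classification at width $M$, and Chu and Weinkove (2026) relate minimal widths to immersions of projective spaces. Each of these obstructions concerns one network on a continuum of inputs. Ours concerns a family of networks, each of which has to fit only $M+2$ points.

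For the **interpolation of a fixed finite set**, the width two construction of Hernández and Zuazua (2024) leaves no room for a bound that grows with $M$. Egosi, Yehudai and Shamir (2025) obtain lower bounds on the width when the network must be correct on balls around the points, but these disappear as the radius tends to zero. Ewald (2025) adds one dimension in order to separate concentric data by a truncation map. Our construction of width $M+1$ combines such a lift with the cones of Chen and Ewald, and with the running maximum used by Hanin (2019) for convex functions.

Requiring a **continuous selection of parameters** goes back to DeVore, Howard and Micchelli (1989), who used the Borsuk–Ulam theorem to bound the number of parameters. Yarotsky (2024) applied their idea to gradient flow. Parameter counts cannot bound the width when the depth is free. Other related obstructions concern continuous orderings of point clouds (Dym, Lawrence and Siegel, 2024) and fixed feature maps that make any $k$ points linearly independent (Blagojević, Lück and Ziegler, 2016). Our use of cup products to count cases follows Smale (1987).

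### 1.2 Outline of Paper

Section 2 defines continuous constructions. Section 3 describes the effect of one layer on a family of data sets. The lower bounds are in Section 4, and the matching constructions and main theorems are in Section 5. Section 6 treats case distinctions and gradient flow. Proposition 6 is proved in Section 7, and Appendix A states the standard facts from topology that we use.

## 2 Setting and Notation

A network with parameters $\theta=(W_\ell,b_\ell)_{\ell=1}^L$, $L\ge2$, is the map $f_\theta(x)=x^{(L)}$ given by $x^{(0)}=x\in\mathbb{R}^M$ and
$$x^{(\ell)}=\sigma(W_\ell x^{(\ell-1)}+b_\ell)\in\mathbb{R}^{d_\ell}\quad(1\le \ell<L),\qquad x^{(L)}=W_Lx^{(L-1)}+b_L\in\mathbb{R}^{d_L}.$$
Its *width* is $\max(d_1,\dots,d_{L-1})$. The activation acts on each coordinate. Our constructions use $\sigma(t)=\max(t,0)$, and our lower bounds hold for every continuous nondecreasing $\sigma$.

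Fix $M\ge2$, $Q\ge2$, class sizes $N_1,\dots,N_Q\ge1$ with sum $N$, and distinct labels $y_1,\dots,y_Q\in\mathbb{R}^q$, where $1\le q\le M$. This includes scalar labels and the case $q=Q\le M$ of Chen and Ewald. A data set is a matrix $X\in\mathbb{R}^{M\times N}$, whose $j$th block of $N_j$ columns forms the class $\mathcal{X}_j$. The cost is
$$\mathcal{C}[X,\theta]=\frac12\sum_{j=1}^Q\sum_{x\in\mathcal{X}_j}|f_\theta(x)-y_j|^2 .$$

**Definition 1** (Chen and Ewald, 2025). The data is *sequentially linearly separable* if, after reordering the classes, there are nonconstant affine functions $h_j$ and points $p_j$, $1\le j\le Q$, such that
$$h_j(p_j)=0,\qquad h_j>0\ \text{ on }\mathcal{X}_j,\qquad h_j<0\ \text{ on }\{p_k:k<j\}\cup\bigcup_{k>j}\mathcal{X}_k .$$

This is an open condition on $X$. Let $\mathcal{D}_{\rm all}$ be the set of data matrices with distinct columns, and let $\mathcal{D}_{\rm seq}\subset\mathcal{D}_{\rm all}$ consist of the sequentially linearly separable ones.

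**Definition 2.** A *continuous zero loss construction* on a set $\mathcal{D}$ of data matrices is a fixed architecture together with a continuous map $X\mapsto\theta(X)$ such that $\mathcal{C}[X,\theta(X)]=0$ for all $X\in\mathcal{D}$.

The architecture may depend on $M$, the class sizes and the labels. We impose no bound on the depth, the weights or the modulus of continuity.

## 3 Layers and Difference Fields

Put $m=M-1$. All cohomology has coefficients in $\mathbb{F}_2$, so products commute and signs are irrelevant. Let $\omega$ be the generator of $H^m(\mathbb{R}^M\setminus\{0\})\cong H^m(S^m)$.

Let $B$ be a manifold, whose points will index data sets. A *field* is a continuous map $G:B\to\mathbb{R}^M\setminus\{0\}$, and we write
$$[G]:=G^*\omega\in H^m(B).$$
This class depends only on the homotopy class of the field, and $[-G]=[G]$. Our fields will be differences of two data points.

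The first lemma uses a familiar homotopy; see, for instance, Beise and Dias Da Cruz (2020).

**Lemma 3.** *Let $z,z':B\to\mathbb{R}^M$ be continuous, with $\sigma(z)\ne\sigma(z')$ everywhere. Then $[\sigma(z')-\sigma(z)]=[z'-z]$.*

*Proof.* For $0\le s<1$, the function $\sigma_s=(1-s)\,\mathrm{id}+s\sigma$ is strictly increasing, so $\sigma_s(z')-\sigma_s(z)$ has no zero. For $s=1$ it has no zero by assumption. ∎

The next lemma is the main tool. It makes no assumption on the rank of the weight matrix.

**Lemma 4.** *Let $W:B\to\mathbb{R}^{M\times M}$ be continuous, and let $G_1,\dots,G_{n+1}$ be fields such that no $WG_i$ has a zero. For $i\le n$, put*
$$a_i=[G_i]+[G_{n+1}],\qquad a_i'=[WG_i]+[WG_{n+1}].$$
*Then:*

*(i) $a_ia_i'=0$ and $a_ia_j'=a_ja_i'$ for all $i,j$.*

*(ii) The product of any $M$ of the classes $a_i+a_i'$ is zero.*

*Proof.* (i) Fix $i\ne j$ in $\{1,\dots,n+1\}$. Let $U$ be the set where $G_i$ is not a negative multiple of $G_j$, and let $V$ be the set where $WG_i$ is not a positive multiple of $WG_j$. Both are open. They cover $B$, because outside $U$ the vector $WG_i$ is a negative multiple of $WG_j$.

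Straight lines give homotopies of fields from $G_i$ to $G_j$ on $U$, and from $WG_i$ to $-WG_j$ on $V$. By (T1) of Appendix A,
$$\big([G_i]+[G_j]\big)\big([WG_i]+[WG_j]\big)=0 .$$
For $j=n+1$ this says $a_ia_i'=0$. For $i,j\le n$ it says $(a_i+a_j)(a_i'+a_j')=0$, which now gives $a_ia_j'=a_ja_i'$.

(ii) By (T1), it suffices to cover $B$ by $M$ open sets, on each of which all the classes $a_i+a_i'$ vanish.

**The cover.** Let $\mu_1\ge\dots\ge\mu_M$ be the eigenvalues of $W^TW$, and put $\mu_{M+1}=0$. On the open set where $\mu_\rho>\mu_{\rho+1}$, the orthogonal projector $\Pi_\rho$ onto the span of the top $\rho$ eigenvectors is well defined and continuous. Define the open sets
$$U_\rho=\{\mu_\rho>\mu_{\rho+1}\ \text{ and }\ \Pi_\rho G_i\ne0\text{ for all }i\},\qquad \rho=1,\dots,M .$$
The matrix $W$ is nowhere zero. At a point where it has rank $\rho$, we have $\mu_\rho>\mu_{\rho+1}=0$ and $\ker\Pi_\rho=\ker W$, so the point lies in $U_\rho$. Thus these sets cover $B$.

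**Reduction to a sphere bundle.** We work on one set $U=U_\rho$ and write $\Pi=\Pi_\rho$. Since $\Pi$ commutes with $W^TW$, the vectors $W\Pi x$ and $W(I-\Pi)x$ are orthogonal. Also, $W$ is injective on $\operatorname{ran}\Pi$. Hence straight lines give homotopies of fields from $G_i$ to $\Pi G_i$, and from $WG_i$ to $W\Pi G_i$.

Let $\pi:S\to U$ be the unit sphere bundle of the vector bundle $\operatorname{ran}\Pi$. It has sections $g_i=\Pi G_i/|\Pi G_i|$. Define $\varphi,\psi:S\to S^m$ by
$$\varphi(u,x)=x,\qquad\psi(u,x)=\frac{W(u)x}{|W(u)x|},$$
and put $\gamma=\varphi^*\omega+\psi^*\omega$. The homotopies above show that
$$g_i^*\gamma=[G_i]+[WG_i]\quad\text{on }U.\tag{1}$$

**The class $\gamma$ comes from the base.** Let $P=S/\{\pm1\}$ be the projective bundle, and let $t\in H^1(P)$ be the class of the double cover $p:S\to P$. Both $\varphi$ and $\psi$ are odd in $x$. By (T2), both $\varphi^*\omega$ and $\psi^*\omega$ have transfer $t^m$. So $\gamma$ has transfer zero, and exactness gives $\gamma=p^*\eta$ for some $\eta\in H^m(P)$.

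By (T3), we can write $\eta=\sum_{k<\rho}\eta_kt^k$ with coefficients $\eta_k\in H^*(U)$. Since $p^*t=0$, this gives $\gamma=\pi^*\eta_0$. Therefore the left side of (1) equals $\eta_0$ for every $i$. Adding the equations for $i$ and $n+1$ gives $a_i+a_i'=0$ on $U$. ∎

Now let $u\mapsto\theta(u)$, $u\in B$, be a continuous family of networks with a fixed architecture of width at most $M$ and with $d_L<M$. Padding the weights and biases with zeros, we regard every layer as taking values in $\mathbb{R}^M$. Let $x_i,x_i':B\to\mathbb{R}^M$, $1\le i\le n+1$, be continuous. We say that the family *separates these pairs* if
$$f_{\theta(u)}(x_i(u))\ne f_{\theta(u)}(x_i'(u))\quad\text{for all }u\text{ and }i.$$
In that case, the difference $G_i^{(\ell)}=(x_i')^{(\ell)}-x_i^{(\ell)}$ is a field at every layer. Put
$$a_i^{(\ell)}=[G_i^{(\ell)}]+[G_{n+1}^{(\ell)}].$$

**Lemma 5.** *Suppose that the family separates the pairs. For $1\le\ell\le L$, the classes $a_i=a_i^{(\ell-1)}$ and $a_i'=a_i^{(\ell)}$ satisfy (i) and (ii) of Lemma 4. Moreover, $a_i^{(L)}=0$ for all $i$.*

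*Proof.* The bias cancels in a difference, so the difference before the activation is $W_\ell G_i^{(\ell-1)}$. It has no zero, and its class is $[G_i^{(\ell)}]$, by Lemma 3 if $\ell<L$ and trivially if $\ell=L$. Thus Lemma 4 applies.

Since $d_L<M$, the last coordinate of $G_i^{(L)}$ vanishes. A straight line therefore deforms this field to the constant field $e_M$, and $[G_i^{(L)}]=0$. ∎

## 4 Small Clusters and Dimensional Reduction

A continuous family of narrow networks cannot lower the dimension, even by one, while keeping $M+1$ freely turning pairs of points apart. This remains true when one pair has a fixed direction.

**Proposition 6.** *Let $B=(S^{M-1})^M$, with points $u=(u_1,\dots,u_M)$, and put $u_{M+1}=e_1$. Let $x_i,x_i':B\to\mathbb{R}^M$ be continuous maps such that $x_i'(u)-x_i(u)$ is a positive multiple of $u_i$, for $1\le i\le M+1$.*

*For every continuous family $u\mapsto\theta(u)$ of networks of width at most $M$, of any fixed depth and with $d_L<M$, there are $u$ and $i$ such that*
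$$f_{\theta(u)}(x_i(u))=f_{\theta(u)}(x_i'(u)).$$

The proof is in Section 7. Taking $x_i=0$ and $x_i'=i\,u_i$ gives an instance with $M+2$ points at mutual distance at least $1$. We next place pairs of this kind inside our two sets of data.

**Lemma 7.** *Let $(\mathcal{D},K)$ be $(\mathcal{D}_{\rm all},N-1)$ or $(\mathcal{D}_{\rm seq},Q-1)$. There are a continuous map $X:(S^{M-1})^K\to\mathcal{D}$ and $K$ fixed pairs of column indices, each with two different labels, such that the corresponding columns satisfy*
$$x_i'(u)-x_i(u)=2^iu_i,\qquad i=1,\dots,K.$$
*These columns lie in the span of $u_1,\dots,u_K$.*

*Proof.* Take a rooted tree with edges numbered $1,\dots,K$. Place its root at the origin, and let edge $i$ be the vector $2^iu_i$. Two vertices differ by a signed sum of distinct edge vectors. The longest of these is longer than all the others together, so the vertices are distinct.

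For $\mathcal{D}_{\rm all}$, the graph joining columns with different labels is connected, and we use any spanning tree.

For $\mathcal{D}_{\rm seq}$, use any tree on the $Q$ classes, obtaining points $z_1(u),\dots,z_Q(u)$. We claim that any $Q$ distinct points, taken as classes, satisfy Definition 1. Choose independent linear functionals $\alpha,\beta$ with $\alpha$ injective on the points. Reorder the points, and choose numbers $c_j$, so that
$$\alpha(z_1)<c_1<\alpha(z_2)<\dots<\alpha(z_Q)<c_Q.$$
For small $\varepsilon>0$, the function $h_j=c_j-\alpha-j\varepsilon\beta$ is positive at $z_j$ and negative at the later points. Choose $p_k$ with $h_k(p_k)=0$ and $\beta(p_k)=T$. For $j>k$ and large $T$,
$$h_j(p_k)=c_j-c_k-(j-k)\varepsilon T<0,$$
which proves the claim.

The matrices containing $N_j$ copies of each $z_j(u)$ thus form a compact subset of the open set described by Definition 1. Shift the $k$th copy by $(k-1)\delta e_1$. If $\delta>0$ is small enough, all the resulting matrices lie in $\mathcal{D}_{\rm seq}$. The first copies provide the pairs. ∎

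**Corollary 8.** *With $(\mathcal{D},K)$ as in Lemma 7, every continuous zero loss construction on $\mathcal{D}$ has $d_1\ge\min(K,M)$ and width at least $\min(K,M+1)$.*

*Proof.* Let $n=\min(K,M)$. For $\xi\in S^{n-1}\subset\mathbb{R}^n\subset\mathbb{R}^M$, put
$$v_i(\xi)=\xi_i\,\xi+\max\big(\tfrac1n-\xi_i^2,\,0\big)\,e_i,\qquad i=1,\dots,n.$$
This vector is even in $\xi$, and its $i$th coordinate is at least $1/n$. In Lemma 7, take $u_i=v_i/|v_i|$ for $i\le n$ and $u_i=e_1$ otherwise. The first weight matrix of the construction becomes an even continuous function $W_1(\xi)$.

For each $\xi$, some $i$ has $\xi_i^2\ge1/n$, and then $u_i=\pm\xi$. The two points of pair $i$ have different labels, so $W_1(\xi)u_i\ne0$. Thus $\xi\mapsto W_1(\xi)\xi$ is an odd map $S^{n-1}\to\mathbb{R}^{d_1}$ with no zero. By (T5), $d_1\ge n$.

This proves both assertions if $K\le M$. Suppose that $K\ge M+1$ and that the width is at most $M$. Set $u_i=e_1$ for $i>M$, and compose the output with a linear functional that is injective on the labels. We obtain a continuous family with $d_L=1$ that separates the first $M+1$ pairs. This contradicts Proposition 6. ∎

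**Remark 9.** Chen and Ewald also assume that the class means are linearly independent. If $Q\le M$ and all $N_j\ge2$, the bound $d_1\ge Q-1$ holds under this assumption too.

Put $z_Q=e_Q$, $\lambda_Q=1$, and $z_j=e_Q+\lambda_jv_j$ with $\lambda_j=j/|v_j|$ for $j<Q$. Space the points of class $j$ evenly along $e_j$, starting at $z_j$, so that their mean is $z_j+\delta\lambda_je_j$. For small $\delta>0$, this is an even family in $\mathcal{D}_{\rm seq}$ to which the proof above applies. The matrix $V=[v_1\cdots v_{Q-1}]$ is $\xi\xi^T$ plus a nonnegative diagonal matrix, so $V+\delta I$ is invertible. The first $Q$ rows of the matrix of means are block triangular, with diagonal blocks $(V+\delta I)\operatorname{diag}(\lambda_j)_{j<Q}$ and $1+\delta$. Hence the means are independent.

## 5 Scores and Sequentially Separable Data

To match the lower bounds, we first remove the choice of an ordering. We call affine functions $s_1,\dots,s_Q$ *scores* for $X$ if
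$$s_j(x)\ge s_k(x)+1\qquad\text{for all }x\in\mathcal{X}_j\text{ and }k\ne j.\tag{2}$$

**Lemma 10.** *Every $X\in\mathcal{D}_{\rm seq}$ has scores, and they can be chosen continuously in $X$.*

*Proof.* In the ordering of Definition 1, let $s_j=T^{Q-j}h_j$ for $j<Q$, and let $s_Q=0$. On $\mathcal{X}_j$ we have $s_k<0\le s_j$ for $k<j$. For large $T$ we also have $s_k<s_j$ for $k>j$. Rescaling gives (2).

Now let $s(X)$ be the coefficient vector of least Euclidean norm that satisfies (2), as in the hard margin classifier of Crammer and Singer (2001). It is unique because the constraints define a closed convex set. Let $X_n\to X$. For every $\varepsilon>0$, the vector $(1+\varepsilon)s(X)$ satisfies (2) for $X_n$ once $n$ is large. Hence $\limsup|s(X_n)|\le|s(X)|$. Every limit point of $s(X_n)$ satisfies (2) for $X$, and so equals $s(X)$. ∎

**Proposition 11.** *On $\mathcal{D}_{\rm seq}$ there are continuous zero loss constructions with*

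*(a) $Q$ hidden layers of width $Q-1$;*

*(b) $3Q-1$ hidden layers of width $M+1$.*

*Neither requires the labels to be distinct.*

*Proof.* We use the scores of Lemma 10. All maxima over the data below are continuous in $X$.

(a) Let $R$ be the maximum of all $|s_i-s_1|$ on the data. Put $m_i=\max(s_1,\dots,s_i)$ and, for $2\le i\le Q$,
$$c_i=m_i-m_{i-1}=\sigma\Big(s_i-s_1-\sum_{2\le k<i}c_k\Big).$$
For $1\le\ell\le Q-1$, let layer $\ell$ compute
$$\big(c_2,\dots,c_{\ell+1},\ s_{\ell+2}-s_1+R,\dots,s_Q-s_1+R\big).$$
On the data these entries are nonnegative, and each is $\sigma$ of an affine function of the preceding layer. Layer $Q$ computes
$$\chi_k=\sigma\Big(1-\sum_{i>k}c_i\Big)=\sigma\big(1-(m_Q-m_k)\big),\qquad k=1,\dots,Q-1.$$
By (2), on $\mathcal{X}_j$ we have $\chi_k=1$ for $k\ge j$ and $\chi_k=0$ for $k<j$. The output $y_Q+\sum_{k<Q}\chi_k(y_k-y_{k+1})$ therefore equals $y_j$.

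(b) We work in $\mathbb{R}^{M+1}$, with points $z=(x,t)$. An invertible affine map $A$ defines the truncation map $\tau_A=A^{-1}\circ\sigma\circ A$. An affine map into $\mathbb{R}^{M+1}$, followed by $n$ truncation maps and an affine output, is a network with $n$ hidden layers of width $M+1$. Its parameters are continuous in these maps.

Below, $\mathbf 1$ is the vector of ones in $\mathbb{R}^M$. Whenever we add $C\mathbf 1$ to some coordinates, $C$ is their maximum absolute value on the current data, so that $\sigma$ leaves them unchanged.

**Lifting the data.** Start with $x\mapsto(x,s_1(x))$, and put $g_j(x,t)=t-s_j(x)$. For $j=2,\dots,Q$, apply $\tau_A$ with $A(z)=(x+C\mathbf 1,g_j(z))$. This replaces $t$ by $\max(t,s_j(x))$. After these $Q-1$ layers, (2) gives
$$g_j=0\ \text{ on class }j,\qquad g_j\ge1\ \text{ on all other classes}.\tag{3}$$

**Target points.** Let $R$ be the maximum of $|x|$ on the data. Regard the labels as vectors in $\mathbb{R}^M$, and put
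$$\hat y_j=(R,y_j)+Te_{M+1},\qquad T=\max_{j,k}\big(1-g_k((R,y_j))\big).$$
Then $g_k(\hat y_j)\ge1$ for all $j,k$. For $j=1,\dots,Q$ in turn, we use two layers to send class $j$ to $\hat y_j$, while fixing the later classes and all the target points.

**Collapsing class $j$.** Let $p_j$ be the point with $x=(R+1)e_1$ and $g_j=\frac12$. Let $\zeta_1,\dots,\zeta_M$ be the coordinates of $x-(R+1)e_1$, and put $\zeta_0=-\sum_{k\ge1}\zeta_k$. Define
$$A_j(z)=\big(g_j(z)-\tfrac12+\varepsilon\zeta_k\big)_{k=0}^M,\qquad\varepsilon=\frac1{2+2\max|\zeta_k|},$$
where the maximum runs over all $k$, the lifted data and the target points.

The average of the coordinates of $A_j(z)$ determines $g_j(z)$, and the individual coordinates then determine $x$. So $A_j$ is invertible, and $A_j(p_j)=0$. By (3) and the choice of $T$, all coordinates of $A_j$ are negative on class $j$, and positive on the later classes and the target points. Thus $\tau_{A_j}$ sends class $j$ to $p_j$ and fixes the rest.

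**Moving it to its target.** Let $\phi(z)=R-\langle e_1,x\rangle$ and $v=\hat y_j-p_j$, and let $\mathrm{pr}$ delete the first coordinate. The first coordinate of $v$ is $-1$, so the map
$$A(z)=\big(\phi(z),\ \mathrm{pr}(z-\phi(z)v)+C\mathbf 1\big)$$
is invertible. On the current data, $\tau_A(z)=z+\sigma(-\phi(z))\,v$. We have $\phi(p_j)=-1$, while $\phi\ge0$ on the later classes and the target points. Hence $p_j$ moves to $\hat y_j$, and the other data points stay fixed.

After $Q-1+2Q$ layers, every class $j$ is at $\hat y_j$. The first $q$ coordinates of $\mathrm{pr}(z-Te_{M+1})$ give the label. ∎

**Theorem 12.** *The least width of a continuous zero loss construction on $\mathcal{D}_{\rm seq}$ is $\min(Q-1,M+1)$, and it is attained with fewer than $3Q$ hidden layers. In particular, width at most $M$ is possible if and only if $Q\le M+1$.*

*Proof.* Combine Corollary 8 with Proposition 11. ∎

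**Theorem 13.** *The least width of a continuous zero loss construction on $\mathcal{D}_{\rm all}$ is $\min(N-1,M+1)$.*

*Proof.* The lower bound is Corollary 8. For the upper bound, treat each of the $N$ points as its own class, keeping its label. By the claim in the proof of Lemma 7, these classes are sequentially linearly separable. Proposition 11 then applies with $N$ in place of $Q$. ∎

## 6 Additional Remarks

### 6.1 Case Distinctions

A construction may first test the data and then use a different formula in each case. The number of cases has to grow with the number of classes. Recall that a set is locally closed if it is the intersection of an open set and a closed set. Any set defined by finitely many simultaneous equations and inequalities between continuous functions has this form.

**Proposition 14.** *Let $(\mathcal{D},K)$ be as in Lemma 7, and let $1\le w\le M$. Suppose that $\mathcal{D}$ is covered by $\kappa$ locally closed sets, each carrying a continuous zero loss construction of width at most $w$. Then $\kappa\ge K/(2w)$.*

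*Proof.* Let $k=\max(w,2)$, and let $r\le2w$ be the least power of two with $r\ge k$. In Lemma 7, fix $u_K=e_1$ and let the other vectors range over $B=(S^{k-1})^{K-1}$. The pairs then lie in $\mathbb{R}^k$. Restrict the networks to this subspace, and make their outputs scalar as in Corollary 8. Section 3 now applies with $k$ in place of $M$.

Pull the cases back to $B$. Each is closed in some open subset of $B$, to which its parameters extend by the Tietze theorem. Separation of the pairs is an open condition. We thus obtain $\kappa$ open sets covering $B$, each carrying a continuous family that separates the pairs.

Work on one of these sets, and let $J\subset\{1,\dots,K-1\}$ have $r$ elements. Let $a_i$ and $a_i'$ be the classes at two consecutive layers. By Lemma 5 and relation (i), the product
$$\prod_{i\in I}a_i'\prod_{i\in J\setminus I}a_i,\qquad I\subset J,$$
depends only on $|I|$. Call it $c_{|I|}$. Since $r\ge k$, relation (ii) gives
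$$0=\prod_{i\in J}(a_i+a_i')=\sum_{j=0}^r\binom rj c_j=c_0+c_r,$$
where the last step uses that $r$ is a power of two. So $\prod_{i\in J}a_i^{(\ell)}$ is independent of $\ell$. It vanishes for $\ell=L$. For $\ell=0$ it is the restriction of $\prod_{i\in J}\omega_i$, in the notation of (T4).

If $\kappa r\le K-1$, assign disjoint sets $J$ to the $\kappa$ open sets. By (T1), a product of $\kappa r$ distinct classes $\omega_i$ then vanishes on $B$, contrary to (T4). Hence $\kappa r\ge K$. ∎

We do not know the exact number of cases that is needed.

### 6.2 Gradient Flow

Training for a finite time is itself a continuous rule. Proposition 6 therefore combines with the compactness argument of Yarotsky (2024).

**Corollary 15.** *Let $\sigma$ be nondecreasing and $C^2$. Fix any architecture of width at most $M$ with scalar output, and any initial parameters. There are $M+2$ points in the ball of radius $M+1$, at mutual distance at least $1$ and with labels in $\{0,1\}$, on which gradient flow has cost at least $\frac14$ for all time.*

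*Proof.* With $u\in B$ as in Proposition 6, give the origin the label $0$ and the points $i\,u_i$, $1\le i\le M+1$, the label $1$. The flow exists for all time, since $\int|\dot\theta|^2\,dt$ is bounded by the initial cost. At each time it depends continuously on $u$.

By Proposition 6, at each time there is a $u$ for which two points with different labels have the same output. This forces a cost of at least $\frac14$. The set of $u$ with cost at least $\frac14$ is therefore nonempty and compact. These sets decrease with time, so their intersection is nonempty. ∎

The data set may depend on the initial parameters.

## 7 Proof of Proposition 6

Suppose that the family separates the $M+1$ pairs, and define $a_i^{(\ell)}$ as in Section 3, with $n=M$. Let $\omega_1,\dots,\omega_M$ be the basis of $H^m(B)$ given by (T4). We show that
$$a_i^{(\ell)}=\omega_i\qquad\text{for }1\le i\le M\text{ and }0\le\ell\le L.\tag{4}$$

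**The input layer.** The field $G_i^{(0)}$ is a positive multiple of $u_i$, so $[G_i^{(0)}]=\omega_i$ for $i\le M$. The field $G_{M+1}^{(0)}$ has constant direction, so its class is zero. This proves (4) for $\ell=0$.

**From layer $\ell-1$ to layer $\ell$.** Assume (4) for $\ell-1$, and write
$$a_i^{(\ell)}=\sum_{k=1}^M\lambda_{ik}\omega_k,\qquad\lambda_{ik}\in\mathbb{F}_2.$$
By Lemma 5, the relations of Lemma 4 hold. The first relation in (i) reads
$$\sum_{k\ne i}\lambda_{ik}\,\omega_i\omega_k=0,$$
so $\lambda_{ik}=0$ for $k\ne i$, by (T4). For $i\ne j$, the second reads $\lambda_{jj}\,\omega_i\omega_j=\lambda_{ii}\,\omega_i\omega_j$. Hence there is a single $\lambda\in\mathbb{F}_2$ with $a_i^{(\ell)}=\lambda\omega_i$ for all $i$.

Relation (ii) now gives
$$0=\prod_{i=1}^M\big(\omega_i+a_i^{(\ell)}\big)=(1+\lambda)^M\,\omega_1\cdots\omega_M .$$
Since $\omega_1\cdots\omega_M\ne0$, we have $\lambda=1$. This proves (4) for $\ell$.

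**The output layer.** By (4), $a_1^{(L)}=\omega_1\ne0$. By Lemma 5, $a_1^{(L)}=0$. This contradiction proves the proposition. ∎

## Appendix A. Topology

We use singular cohomology with coefficients in $\mathbb{F}_2$.

**(T1) Products and covers.** If open sets $U_1,\dots,U_k$ cover $B$, and $c_j\in H^*(B)$ restricts to zero on $U_j$ for each $j$, then $c_1\cdots c_k=0$. Indeed, $c_j$ lifts to $H^*(B,U_j)$, so the product lifts to $H^*(B,\bigcup_jU_j)=0$ (Hatcher, 2002, Section 3.2).

**(T2) Double covers.** A double cover $p:S\to P$ has a class $t\in H^1(P)$ with $p^*t=0$, and an exact sequence
$$H^k(P)\xrightarrow{\,p^*\,}H^k(S)\xrightarrow{\ \mathrm{tr}\ }H^k(P)\xrightarrow{\ \cdot\,t\ }H^{k+1}(P).$$
Both are natural for maps that commute with the deck involutions (Milnor and Stasheff, 1974, Section 12). The map $\mathrm{tr}$ is the transfer.

For $S^m\to\mathbb{RP}^m$ and $k=m$, the last group vanishes, so $\mathrm{tr}\,\omega=t^m$. By naturality, $\mathrm{tr}(\varphi^*\omega)=t^m$ for every odd map $\varphi:S\to S^m$. This is the computation behind Borsuk's theorem that odd maps have odd degree (Hatcher, 2002, Proposition 2B.6).

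**(T3) Projective bundles.** Let $P\to U$ be the projective bundle of a Euclidean vector bundle of rank $\rho$, and let $t$ be the class of its double cover by the unit sphere bundle. Then $H^*(P)$ is a free $H^*(U)$-module with basis $1,t,\dots,t^{\rho-1}$. This is a case of the Leray–Hirsch theorem (Hatcher, 2002, Theorem 4D.1).

**(T4) Products of spheres.** Let $m\ge1$, and let $\omega_i\in H^m((S^m)^n)$ be the pullback of the generator from the $i$th factor. By the Künneth formula,
$$H^*\big((S^m)^n\big)=\mathbb{F}_2[\omega_1,\dots,\omega_n]/(\omega_1^2,\dots,\omega_n^2).$$

**(T5) Borsuk–Ulam theorem.** An odd continuous map $S^{n-1}\to\mathbb{R}^d$ has a zero if $d<n$ (Hatcher, 2002, Corollary 2B.7).
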